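# Undecidable convergence of the heavy-ball method on smooth strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with heavy-ball momentum is optimal on quadratics, but it can cycle on a smooth strongly convex function. Several conditions on the objective are known to guarantee convergence, and none is known to be both necessary and sufficient. We prove that no effective condition of this kind exists. For Polyak's tuning and every algebraic condition number $\kappa>9+4\sqrt5$, it is undecidable whether the method converges globally on a given piecewise polynomial objective in dimension 35. The threshold is sharp, since below it the method always converges. Undecidability also holds for every algebraic tuning whose rate on quadratics is at most $1-40/\kappa$, and for momentum $0.9$ with step size $1/L$ once $\kappa\ge6$. The proof rests on a realization theorem that embeds prescribed dynamics into the method and controls the limit points of all runs.

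**Keywords:** momentum methods, strongly convex optimization, Hénon-like maps, undecidability

**Novelty statement:**

- Global convergence of the heavy-ball method on a given smooth strongly convex function is undecidable, with or without initial momentum.
- The range of tunings is exact for Polyak's parameters and asymptotically exact as the momentum tends to one.
- On one fixed strongly convex function, the method simulates a universal Turing machine and converges exactly when the machine halts.
- The method can fail on a function on which it has no cycle at all.

## 1 Introduction

The heavy-ball method [17],
$$x_{t+1}=x_t-\gamma\nabla f(x_t)+\beta(x_t-x_{t-1}),\tag{1}$$
is the basic form of momentum in machine learning. Let $f$ be $L$-smooth and $\mu$-strongly convex, with condition number $\kappa=L/\mu$. Polyak's choice of $\gamma$ and $\beta$ attains the optimal rate when $f$ is quadratic. Lessard, Recht and Packard [13] found a function with $\kappa=25$ on which this choice leads to a cycle. Their example raises two questions: which tunings work for all functions, and which functions work for a given tuning?

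The first question is now well understood. Badithela and Seiler [2] located the threshold $\kappa=9+4\sqrt5$ for Polyak's tuning. Goujaud, Taylor and Dieuleveut [8] showed that every tuning which accelerates on quadratics cycles on some function. Their follow-up problems [9] were addressed in [6], which treats dimension one, and in [16], which characterizes the convergent tunings.

The second question concerns anyone who has a particular loss to minimize. Here there are sufficient conditions [7, 22, 23] and examples with periodic or growing runs [8, 13, 16]. To our knowledge, it has remained open whether the objectives on which (1) converges can be characterized effectively. We show that they cannot.

Universal computation is known in other learning and mechanical systems. Online gradient descent can perform polynomial-space computations when it is fed a suitable sequence of examples [5]. Replicator dynamics in games are Turing complete [1], and so is frictionless motion in a general potential well [19]. Global stability of saturated linear systems is undecidable [4]. Our setting is much more constrained. The objective is fixed and has a single critical point, the condition number is fixed, and the method is stable on every quadratic whose Hessian occurs in our objective.

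Several ingredients are borrowed. Our energy estimate is an instance of the "off-by-one" inequality of [13, 2], and our scalar cycle is of the type constructed by Seiler and Carrasco [18]. One step of (1) is a Hénon-like map, and building general dynamics from such maps is an idea of Turaev [21]. Shears that carry a step size and read a clock, as in Lemma 5, appear as network layers in [12, 11]. Those works prove approximation results, whereas we need exact identities. We also use Bennett's uncomputation [3], Moore's encoding of Turing machines [14] and, as in [4], Hooper's theorem [10]. The main new step is a cycle that survives only while a constraint on the other coordinates is satisfied. It lets us control every run, including those that encode nothing.

Section 2 fixes notation and proves the energy inequality. Section 3 constructs the cycle. Section 4 contains the realization theorem and the main result, Theorem 4, followed by their limitations. Section 5 works out three families of tunings, and Section 6 lists open questions.

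## 2 Preliminaries

### 2.1 Notation

For $a<b$, let $\mathcal F_{a,b}(\mathbb R^d)$ be the set of $C^1$ functions $f$ such that $f-\frac a2|\cdot|^2$ and $\frac b2|\cdot|^2-f$ are convex. A *tuning* is a tuple $(\gamma,\beta,\mu,L)$ with $\gamma>0$, $0<\beta<1$ and $0<\mu<L$.

A *run* is a sequence $(x_t)_{t\ge0}$ that satisfies (1) for $t\ge1$. It starts *from rest* if $x_1=x_0-\gamma\nabla f(x_0)$. It *converges* if it tends to the minimizer of $f$.

Replacing $f$ by $\gamma f$, we take $\gamma=1$ in all proofs of Sections 2–4. For any sequence put
$$\Delta_t=x_{t+1}-x_t,\qquad \mathcal Dx_t=(1+\beta)x_t-x_{t+1}-\beta x_{t-1}=\beta\Delta_{t-1}-\Delta_t .$$
Then (1) reads $\mathcal Dx_t=\nabla f(x_t)$. We write $T$ for the map $(x_{t-1},x_t)\mapsto(x_t,x_{t+1})$.

For $0<\lambda<2(1+\beta)$, both roots of $z^2-(1+\beta-\lambda)z+\beta$ lie in the open unit disc. Hence there is a constant $C_\lambda$ such that
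$$\sup_t|\mathcal Dx_t-\lambda x_t|\le C\quad\Longrightarrow\quad \limsup_t|x_t|\le C_\lambda C,\quad \sup_t|x_t|\le C_\lambda(C+|x_0|+|x_1|).\tag{2}$$

A function is *explicit* if it is given by an expression built from the variables and real algebraic constants by sums, products and maxima. Such functions are piecewise polynomial. We fix an explicit $C^2$ spline $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. The closed ball of radius $R$ about the origin is $\mathbb B_R$.

### 2.2 Two results from logic

A configuration of a Turing machine consists of a state and an arbitrary two-sided infinite tape with a marked head position. The machine is *mortal* if it halts from every configuration.

**Theorem 1 (Hooper [10]).** *It is undecidable whether a given Turing machine is mortal.*

We also use Tarski's theorem [20] that the first-order theory of the ordered field of real numbers is decidable. In particular, one can decide whether an explicit function satisfies given algebraic bounds on its derivatives, or whether it belongs to $\mathcal F_{\mu,L}$ for algebraic $\mu,L$.

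### 2.3 Critical intervals and an energy inequality

For $\theta\in(0,2\pi/3]$, let $\tau$ be the positive root of
$$\beta\tau^2=(1+\beta)\tau+1+2\cos\theta.\tag{3}$$
The *critical interval* $[a_\theta,b_\theta]$ has endpoints
$$a_\theta=1+\beta-2\cos\theta-(1-\beta)\tau,\qquad b_\theta=1+\beta-2\beta\cos\theta+\beta(1-\beta)\tau.\tag{4}$$
We drop the index when $\theta$ is fixed. From (3) we get
$$1+\beta\le\beta\tau\le3,\qquad b-a=(1-\beta)(\beta\tau^2-1)>0,\qquad b\le 2+2\beta-\beta^2 .\tag{5}$$
For the last bound, use $\beta\tau=1+\beta+(1+2\cos\theta)/\tau$ and $(1-\beta)/\tau\le\beta$.

**Definition 1.** A tuning is *subcritical* if $[\gamma\mu,\gamma L]\subset(a_\theta,b_\theta)$ for some $\theta\in(0,2\pi/3]$. It is *supercritical* if $[a_\theta,b_\theta]\subset(\gamma\mu,\gamma L)$ for $\theta=2\pi/K$ and some integer $K\ge3$.

Given a function $f$ and an arbitrary sequence $(x_t)$, define
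$$w_t=\nabla f(x_t)-\mathcal Dx_t,\qquad U_t=\mathcal Dx_t-ax_t,\qquad V_t=bx_t-\mathcal Dx_t,$$
$$Z_t=\Delta_{t-1}-2\cos\theta\,\Delta_t+\Delta_{t+1},\qquad E_t=(b-a)f(x_t)+Q(\Delta_{t-1},\Delta_t),$$
where
$$Q(X,Y)=\tfrac{1-\beta}2\big(\beta|X|^2+2\beta\tau\langle X,Y\rangle+|Y|^2\big).$$
We call $w_t$ the *residual*. It vanishes along runs.

**Lemma 1.** *If $f\in\mathcal F_{a,b}(\mathbb R^d)$, then every sequence satisfies*
$$E_{t+1}-E_t\le-\tfrac\beta2|Z_t|^2+\langle w_t,U_{t+1}-U_t\rangle+\langle w_{t+1},V_{t+1}-V_t\rangle .$$

*Proof.* The function $g=f-\frac a2|\cdot|^2$ is convex and $(b-a)$-smooth. By [15, Theorem 2.1.5],
$$g(x_t)\ge g(x_{t+1})-\langle\nabla g(x_{t+1}),\Delta_t\rangle+\frac{|\nabla g(x_{t+1})-\nabla g(x_t)|^2}{2(b-a)} .\tag{6}$$
With $G_t=\nabla f(x_t)$, this becomes
$$(b-a)\big(f(x_{t+1})-f(x_t)\big)\le\langle bG_{t+1}-aG_t,\Delta_t\rangle-\tfrac12|G_{t+1}-G_t|^2-\tfrac{ab}2|\Delta_t|^2 .$$
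Insert $G_t=\mathcal Dx_t+w_t$. The terms that contain a residual add up to
$$\langle w_t,U_{t+1}-U_t\rangle+\langle w_{t+1},V_{t+1}-V_t\rangle-\tfrac12|w_{t+1}-w_t|^2 .$$
Write $(X,Y,W)=(\Delta_{t-1},\Delta_t,\Delta_{t+1})$. It remains to verify that the other terms satisfy
$$\begin{aligned}&\langle b(\beta Y-W)-a(\beta X-Y),Y\rangle-\tfrac12|\beta X-(1+\beta)Y+W|^2-\tfrac{ab}2|Y|^2\\&\qquad=Q(X,Y)-Q(Y,W)-\tfrac\beta2|X-2\cos\theta\,Y+W|^2 .\end{aligned}$$
On both sides, the coefficients of $|X|^2$, $|W|^2$ and $\langle X,W\rangle$ are $-\beta^2/2$, $-1/2$ and $-\beta$. Those of $\langle X,Y\rangle$ and $\langle Y,W\rangle$ agree by (4). The coefficient of $|Y|^2$ on the left is
$$-\tfrac12\big[(1-\beta)(b-a)+(1+\beta-a)(1+\beta-b)\big].$$
By (4) and (5), this equals $\frac12(1-\beta)^2-2\beta\cos^2\theta$, which is the coefficient on the right. ∎

The next statement is due to [2] in the case of Polyak's tuning. We include it to show where our main result is sharp.

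**Corollary 1.** *For a subcritical tuning, every run on every $f\in\mathcal F_{\mu,L}(\mathbb R^d)$ converges.*

*Proof.* Now $g$ is $(\mu-a)$-strongly convex and $(L-a)$-smooth, with $\mu>a$ and $L<b$. So (6) holds with a positive multiple of $|\Delta_t|^2$ to spare. Along a run we obtain $E_{t+1}\le E_t-c|\Delta_t|^2$ for some $c>0$.

Assume $\min f=0$. Then $f(x_t)\ge|\beta\Delta_{t-1}-\Delta_t|^2/(2b)$. With $k=(\beta\tau^2-1)/b>0$, it follows that $2E_t/(1-\beta)$ is at least the quadratic form in $(\Delta_{t-1},\Delta_t)$ with matrix
$$\begin{pmatrix}k\beta^2+\beta&\beta(\tau-k)\\ \beta(\tau-k)&k+1\end{pmatrix}.$$
The determinant is $\beta k(1+\beta+2\beta\tau-b)$, which is positive by (5). Thus $E_t\ge0$. Hence $\Delta_t\to0$, and so $\nabla f(x_t)\to0$. ∎

## 3 A cycle that can be switched off

Throughout Sections 3 and 4 the tuning is supercritical and $\theta=2\pi/K$. In particular $0<a<b<2(1+\beta)$. We put $\lambda=(a+b)/2$.

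The goal of this section is a scalar function with exactly one cycle, which is destroyed by arbitrarily small forces of a certain sign.

**Theorem 2.** *There are a piecewise quadratic $f_0\in\mathcal F_{a,b}(\mathbb R)$, a $K$-periodic run $(c_t)$ on $f_0$, nonzero numbers $\Xi_0,\dots,\Xi_{K-1}$ and constants $\delta,w_*>0$ with the following properties. The function $f_0$ is quadratic near its minimizer $c_*$. The closed intervals of radius $2\delta$ about $c_0,\dots,c_{K-1},c_*$ are pairwise disjoint. If the residuals of a real sequence $(x_t)_{t\ge0}$ with respect to $f_0$ satisfy*
$$|w_t|\le w_*,\qquad \Xi_kw_t\le0\ \text{ if }|x_t-c_k|\le\delta,\qquad w_t=0\ \text{ if }|x_t-c_*|\le\delta,\tag{7}$$
*then:*

1. *either $x_t\to c_*$, or $x_t-c_{t+j}\to0$ for some integer $j$;*
2. *if $(x_0,x_1)=(c_0,c_1)$ and some $w_t$ is nonzero, then $x_t\to c_*$.*

We first construct the cycle. For real $t$ let
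$$c_t=\tau\cos\theta t+\cos\theta(t+1).$$

**Lemma 2.** *The points $c_0>c_{-1}>c_1>c_{-2}>\cdots$, with $K$ terms, are strictly decreasing. Between neighbours in this list, the difference quotients of $c_t\mapsto\mathcal Dc_t$ are $b,a,b,a,\dots$ Moreover, along the sequence $(c_t)_{t\in\mathbb Z}$,*
$$\mathcal Dc_k\ne0\qquad\text{and}\qquad\Xi_k:=U_{k+1}-U_k+V_k-V_{k-1}\neq0\qquad\text{for all }k.$$

*Proof.* Let $\omega=e^{\mathrm i\theta}$, so that $c_t=\operatorname{Re}[(\tau+\omega)\omega^t]$. We have $\mathcal D\omega^t=\sigma\omega^t$ with $\sigma=1+\beta-\omega-\beta\bar\omega$. Equations (3) and (4) give
$$\sigma-a=(1-\beta)(\tau+\bar\omega),\qquad b-\sigma=(1-\beta)(\beta\tau+\omega),$$
$$(\beta\tau+\omega)(\tau+\omega)=(\beta\tau^2-1)(1+\omega).$$
Therefore
$$U_t=r\cos\theta t,\qquad V_t=r'\cos\theta(t+\tfrac12),\tag{8}$$
where $r=(1-\beta)|\tau+\omega|^2$ and $r'=(1-\beta)|\tau+\omega||\beta\tau+\omega|$. Since $1<\beta\tau<\tau$, we have $0<r'<r$.

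Along the first $K$ terms of $t=0,-1,1,-2,\dots$, the numbers $|t|$ and $|t+\frac12|$ increase in turn and never exceed $K/2$. So in the first step $U$ decreases strictly and $V$ is unchanged. In the second step $V$ decreases strictly and $U$ is unchanged, and so on. The first two claims follow from
$$(b-a)c_t=U_t+V_t,\qquad(b-a)\mathcal Dc_t=bU_t+aV_t .$$

The angles $\theta k$ and $\theta(k+\frac12)$ are consecutive multiples of $\pi/K$. Their cosines are not both zero. If they have strictly opposite signs, the zero between the two angles is their midpoint, so the cosines have equal modulus. Since $br>ar'>0$, we get $\mathcal Dc_k\ne0$ in all cases.

The sines of the two angles never have strictly opposite signs and are not both zero. Hence
$$\Xi_k=-2\sin\tfrac\theta2\,\big(r\sin\theta(k+\tfrac12)+r'\sin\theta k\big)\ne0 .\qquad∎$$

Define $f_0'$ by $f_0'(c_k)=\mathcal Dc_k$, by linear interpolation between these points, and with slope $\lambda$ outside their convex hull. Set $f_0(0)=0$. Then $f_0\in\mathcal F_{a,b}(\mathbb R)$ and $(c_t)_{t\in\mathbb Z}$ is a run. The minimizer $c_*$ is none of the $c_k$, so $f_0$ is quadratic near it.

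**Lemma 3.** *A run on $f_0$ with $Z_t=0$ for all $t$ is either the constant $c_*$ or an integer time shift of $(c_t)$.*

*Proof.* The linear recursion $Z_t=0$ gives $x_t=m+\rho c_{t+\alpha}$ with $\rho\ge0$ and $m,\alpha\in\mathbb R$. We extend the run periodically to $\mathbb Z$. If $\rho=0$, then $m=c_*$. Let $\rho>0$.

Along a run, $U_t=f_0'(x_t)-ax_t$ and $V_t=bx_t-f_0'(x_t)$ are nondecreasing functions of $x_t$. So $(U_t-U_s)(V_t-V_s)\ge0$. By (8), this product equals
$$4\rho^2rr'\sin^2\tfrac{\theta(t-s)}2\,\sin\tfrac{\theta(t+s+2\alpha)}2\,\sin\tfrac{\theta(t+s+1+2\alpha)}2 .$$
Choose $t+s=-\lceil2\alpha\rceil$ and $t-s\in\{1,2\}$. The product is negative unless $2\alpha\in\mathbb Z$. After a time shift we may therefore assume $\alpha\in\{0,-\frac12\}$.

If $\alpha=0$, the difference quotients of $f_0'$ between the $K$ values of the run are $b,a,b,\dots$, read from the top. If $\alpha=-\frac12$, the substitution $t\to-t$ exchanges the two cosines in (8), and the quotients are $a,b,a,\dots$

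A quotient equal to $a$ or $b$ forces $f_0'$ to have that slope on the whole interval. There are exactly $K-1$ maximal intervals with slope $a$ or $b$, and the top one has slope $b$. So the $i$th interval of the run lies in the $i$th maximal interval. This gives $\alpha=0$ and, because $K\ge3$, also $x_{-1}=c_{-1}$. Then
$$\rho\,\mathcal Dc_{-1}=\mathcal Dx_{-1}=f_0'(c_{-1})=\mathcal Dc_{-1}\ne0 .$$
Thus $\rho=1$ and $m=0$. ∎

*Proof of Theorem 2.* Consider the window $X_t=(x_{t-2},\dots,x_{t+2})$. The quantities
$$\tilde E(X_t)=E_t-w_t(V_t-V_{t-1}),\qquad\Xi(X_t)=U_{t+1}-U_t+V_t-V_{t-1}$$
are continuous functions of $X_t$. Lemma 1 says that
$$\tilde E(X_{t+1})-\tilde E(X_t)\le-\tfrac\beta2Z_t^2+w_t\,\Xi(X_t).\tag{9}$$
Call the $K$ windows of the cycle and the constant window at $c_*$ *special*. By (9) and periodicity, $\tilde E$ takes the same value on all windows of the cycle.

Call a time $t$ *good* if $X_t$ has sup-distance less than $\delta$ from a special window, and *bad* otherwise. Choose $\delta$ so small that the intervals in the statement are disjoint, and that $\Xi(X)/\Xi_k\ge\frac12$ within distance $\delta$ of the $k$th window of the cycle. By (7), every good time satisfies
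$$w_t\,\Xi(X_t)\le-c|w_t|,\qquad c=\tfrac12\min_k|\Xi_k|.$$

The function $f_0'(x)-\lambda x$ is bounded. By (2), there is $R$ such that every sequence with $|w_t|\le1$ stays in $[-R,R]$ from some time $t_0-2\geq0$ on. If $(x_0,x_1)=(c_0,c_1)$, we instead extend the sequence by $x_t=c_t$ for $t<0$ and take $t_0=-1$. For large $R$, the bound holds for these sequences too.

We claim that there is an integer $N$ such that, whenever all $|w_i|\le1/N$, every bad time $t\ge t_0$ satisfies
$$\sum_{i=t}^{t+N-1}Z_i^2\ge\frac1N.\tag{10}$$
Otherwise, take a counterexample for each $N$, shift its bad time to $0$, and pass to a pointwise convergent subsequence. The limit $(x_i)_{i\ge-2}$ is a run with $Z_i=0$ for $i\ge0$, and $X_0$ is not special. By Lemma 3, it agrees with $c_*$ or with a shift of the cycle for $i\ge-1$. Since $\beta>0$, the recursion also determines $x_{-2}$. So $X_0$ is special, a contradiction.

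Choose $w_*\le1/N$ with $w_*\max_{[-R,R]^5}|\Xi|\le\beta/(4N^2)$. Let $n_t$ be the number of bad times in $[t_0,t)$. Summing (9) over $[t_0,t)$ gives
$$\tilde E(X_t)-\tilde E(X_{t_0})\le-\frac\beta2\sum_{i}Z_i^2+\frac{\beta n_t}{4N^2}-c\sum_{i\text{ good}}|w_i| .\tag{11}$$
The left side is bounded, and (10) gives $\sum_iZ_i^2\ge(n_t-N)/N^2$. Hence $n_\infty$, $\sum Z_i^2$ and $\sum|w_i|$ are all finite.

By Lemma 3, every limit point of $(X_t)$ is now special. Consecutive windows overlap, and the values $c_0,\dots,c_{K-1},c_*$ are distinct. This proves part 1.

For part 2, suppose that the sequence starts on the cycle and approaches a shift of it. Then the left side of (11) tends to $0$. By (10), $\sum_{i\ge t_0}Z_i^2\ge n_\infty/N^2$. Therefore
$$0\le-\frac{\beta n_\infty}{4N^2}-c\sum_{i\text{ good}}|w_i| .$$
So there are no bad times, and all residuals vanish. ∎

## 4 Theory of heavy-ball limit sets

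We use the cycle as a clock. Near each of its $K$ points we place a different potential for the remaining coordinates. Those coordinates act back on the clock and switch it off when they leave a prescribed set.

### 4.1 Gradient steps for near-identity maps

**Definition 2.** An *$\varepsilon$-system* on $\mathbb R^n$ consists of a compact set $S\subset\mathbb B_1$ and a $C^2$ diffeomorphism $\phi$ of $\mathbb R^n$ such that
$$\|\phi-\mathrm{id}\|_{C^2(\mathbb B_4)}\le\varepsilon^2,\qquad\|\phi^{-1}-\mathrm{id}\|_{C^2(\mathbb B_4)}\le\varepsilon^2 .$$
We write $S=\{\nu=0\}$ with a $C^2$ function $\nu$, which is possible for every closed set. We put $S_\infty=\bigcap_{j\in\mathbb Z}\phi^j(S)$. The system is *explicit* if $\phi$, $\phi^{-1}$ and $\nu$ are.

The map $\phi$ need not be a gradient. In twice the dimension, however, it is a composition of three gradient steps, each of which is undone by another gradient step. Let
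$$A=\varepsilon^{-1}(\phi-\mathrm{id}),\qquad B=\varepsilon^{-1}(\mathrm{id}-\phi^{-1})+\varepsilon\phi^{-1}.$$
For $\xi=(q,y)\in\mathbb R^n\times\mathbb R^n$ define
$$\begin{aligned}
\psi_0^+&=\langle y,A(q)\rangle,&\psi_0^-&=\langle y,A(q)\rangle-\tfrac12|A(q)|^2,\\
\psi_1^+&=\varepsilon\langle q,y\rangle,&\psi_1^-&=\tfrac{\varepsilon}{1-\varepsilon^2}\big(\langle q,y\rangle-\tfrac\varepsilon2|\xi|^2\big),\\
\psi_2^+&=-\langle y,B(q)\rangle+\tfrac12|B(q)|^2,\qquad&\psi_2^-&=-\langle y,B(q)\rangle,
\end{aligned}$$
and $\psi_k^\pm=0$ for $3\le k<K$. Put $F_k^\pm=\mathrm{id}\pm\nabla\psi_k^\pm$. Finally, let
$$M_0=S\times\{0\},\qquad M_1=\{(q,A(q)):q\in S\},\qquad M_2=\{(q,B(q)):q\in\phi(S)\},$$
and $M_k=\phi(S)\times\{0\}$ for $3\le k<K$. All these indices are read modulo $K$.

**Lemma 4.** *Let $\varepsilon$ be small in terms of $n$. Then $\|\psi_k^\pm\|_{C^2(\mathbb B_4)}\le C_n\varepsilon$, and $F_k^-\circ F_k^+=\mathrm{id}$ on $M_k$. For $q\in S$, the maps $F_0^+,\dots,F_{K-1}^+$ carry $(q,0)$ through $M_1,\dots,M_{K-1}$ to $(\phi(q),0)$, and all these points lie in $\mathbb B_2$.*

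*Proof.* The bounds hold because $A$ and $B$ are $O(\varepsilon)$ in $C^2(\mathbb B_4)$. The gradient of $\langle y,A(q)\rangle$ at $y=0$ is $(0,A(q))$. So is the gradient of $\langle y,A(q)\rangle-\frac12|A(q)|^2$ at $y=A(q)$. The same holds with $B$ in place of $A$. The map $F_1^+$ is $(q,y)\mapsto(q+\varepsilon y,y+\varepsilon q)$, and $F_1^-$ is its inverse. Since $B\circ\phi=A+\varepsilon\,\mathrm{id}$, the first three maps $F_k^+$ act by
$$(q,0)\mapsto(q,A(q))\mapsto(\phi(q),B(\phi(q)))\mapsto(\phi(q),0),$$
and the maps $F_k^-$ reverse these arrows. The remaining maps are the identity. ∎

### 4.2 The realization theorem

**Theorem 3 (Realization).** *Fix a supercritical tuning and $n\in\mathbb N$. There is a rational $\varepsilon>0$ such that the following holds for every $\varepsilon$-system $(S,\phi)$ on $\mathbb R^n$. There are a function $f\in\mathcal F_{\mu',L'}(\mathbb R^{2n+1})$ with $\mu<\mu'<L'<L$, quadratic near its minimizer, and a continuous injection $\iota$ of $S$ into the space of initial pairs, such that:*

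1. *$T^K\iota(q)=\iota(\phi(q))$ whenever $q$ and $\phi(q)$ lie in $S$.*
2. *If the forward orbit of $q\in S$ leaves $S$, the run from $\iota(q)$ converges. Otherwise its first coordinate equals $c_t$ for all $t$.*
3. *Every run is bounded. If it does not converge, then all limit points of its consecutive pairs lie in $\bigcup_{k=0}^{K-1}T^k\iota(S_\infty)$.*

*If the tuning is algebraic and the system is explicit, then $f$ and $\iota$ are explicit and can be computed from the system.*

*Proof.* **Step 1: the periodic potentials.** Let $e_t=c_{t+1}-c_t\ne0$ and $m_t=e_te_{t+1}$. We have $\mathcal De_t=f_0'(c_{t+1})-f_0'(c_t)=\lambda_te_t$ with $\lambda_t\in[a,b]$. For $\zeta_t=e_t\xi_t$, it follows that
$$e_t(\lambda_t\zeta_t-\mathcal D\zeta_t)=m_t(\xi_{t+1}-\xi_t)-\beta m_{t-1}(\xi_t-\xi_{t-1}).\tag{12}$$
With $R=2\max_k|e_k|$ and a large integer $N$, define on $\mathbb R^{2n}$
$$\hat\chi(\xi)=\chi(|\xi|^2/8),\qquad\Theta(\zeta)=\frac1N\sum_{i=1}^N\chi\Big(\frac{|\zeta|^2}{4^iR^2}\Big),$$
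$$g_k(\zeta)=\frac{\lambda_k-\lambda}2|\zeta|^2\,\Theta(\zeta)-\Big(\hat\chi\cdot\big(m_k\psi_k^+-\beta m_{k-1}\psi_{k-1}^-\big)\Big)(\zeta/e_k).$$
Each $g_k$ is $C^2$ with compact support.

The cutoffs in $\Theta$ vary on disjoint shells. By scale invariance, the Hessian of $\frac12|\zeta|^2\Theta$ is $\Theta I+O(1/N)$, uniformly in $\zeta$. Together with Lemma 4, this gives
$$\lambda I+\nabla^2g_k=\big((1-\Theta)\lambda+\Theta\lambda_k\big)I+O(1/N)+O(\varepsilon).$$
Fix $\eta>0$ with $[a-2\eta,b+2\eta]\subset(\mu,L)$. Choose $N$ and $\varepsilon$ so that these matrices have spectrum in $[a-\eta,b+\eta]$. Also require that each $F_k^-$ has Lipschitz constant at most $\beta^{-1/2}$ on $\mathbb B_2$. These choices depend only on the tuning and on $n$.

Consider the periodic recursion
$$\mathcal D\zeta_t=\lambda\zeta_t+\nabla g_t(\zeta_t).\tag{13}$$
If $\xi_t\in\mathbb B_2$, both cutoffs equal $1$ near the point of evaluation. By (12), the recursion then reads
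$$m_t\big(\xi_{t+1}-F_t^+(\xi_t)\big)=\beta m_{t-1}\big(F_{t-1}^-(\xi_t)-\xi_{t-1}\big).$$
Let $d_t=|m_t|\,|\xi_{t+1}-F_t^+(\xi_t)|$. Since $F_{t-1}^-\circ F_{t-1}^+$ is the identity on $M_{t-1}$, we obtain
$$d_t\le\sqrt\beta\,d_{t-1}\qquad\text{whenever }\xi_{t-1}\in M_{t-1}\text{ and }\xi_t\in M_t.\tag{14}$$

**Step 2: the objective.** Define
$$p_0=\nu(q)^2+|y|^2,\qquad p_1=\nu(q)^2+|y-A(q)|^2,\qquad p_2=\nu(\phi^{-1}(q))^2+|y-B(q)|^2,$$
and $p_k=\nu(\phi^{-1}(q))^2+|y|^2$ for $3\le k<K$. Put
$$P_k(\zeta)=(\hat\chi p_k+1-\hat\chi)(\zeta/e_k).$$
Then $P_k$ is nonnegative and $C^2$, equals $1$ outside a compact set, and vanishes exactly on $e_kM_k$.

For a small $s>0$ and $(x,z)\in\mathbb R\times\mathbb R^{2n}$, set
$$f(x,z)=f_0(x)+\frac\lambda2|z|^2+s^2\sum_{k=0}^{K-1}\chi\Big(\frac{x-c_k}\delta\Big)\Big[g_k(z/s)+s\,\Xi_k\,(x-c_k)\,P_k(z/s)\Big].$$
This function is $C^1$, and at each point at most one summand is nonzero. Off the hyperplanes $x=c_k$, its Hessian is
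$$\begin{pmatrix}f_0''(x)&0\\0&\lambda I+\sum_k\chi\big(\frac{x-c_k}\delta\big)\nabla^2g_k(z/s)\end{pmatrix}+O(s),$$
uniformly in $(x,z)$. The lower block is a convex combination of $\lambda I$ and one matrix $\lambda I+\nabla^2g_k$. For small $s$ we therefore have $f\in\mathcal F_{a-2\eta,b+2\eta}$. The sum vanishes for $|x-c_*|\le2\delta$. So the minimizer is $(c_*,0)$, and $f$ is quadratic near it.

Let $(x_t,z_t)$ be any run, and write $z_t=s\zeta_t=se_t\xi_t$. The residual $w_t$ of $(x_t)$ with respect to $f_0$ is minus the $x$-derivative of the last term of $f$. It is uniformly $O(s^2)$ and vanishes if $|x_t-c_*|\le\delta$. Moreover,
$$w_t=-s^3\,\Xi_k\,P_k(\zeta_t)\qquad\text{if }|x_t-c_k|\le\delta.\tag{15}$$
So for small $s$, condition (7) holds along every run. At any time with $x_t=c_t$, the equation for $z$ is exactly (13). Finally, $\nabla f-\lambda\,\mathrm{id}$ is bounded, so all runs are bounded by (2).

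**Step 3: the encoded runs.** Define
$$\iota(q)=\Big(\big(c_0,\ se_0\,(q,0)\big),\ \big(c_1,\ se_1\,(q,A(q))\big)\Big).$$
The run from $\iota(q)$ has $\xi_0\in M_0$ and $d_0=0$. As long as $\xi_t\in M_t$, induction using (15) and (14) gives $x_{t+1}=c_{t+1}$ and $\xi_{t+1}=F_t^+(\xi_t)$.

By Lemma 4, the condition $\xi_t\in M_t$ first fails at $t=jK$, where $j$ is the first index with $\phi^j(q)\notin S$. If there is no such index, it never fails. If there is one, then $w_{jK}\ne0$ by (15), and Theorem 2 gives $x_t\to c_*$.

Whenever $x_t\to c_*$, the equation for $z$ is eventually $\mathcal Dz_t=\lambda z_t$, and so $z_t\to0$. This proves parts 1 and 2.

**Step 4: all other runs.** Take a run that does not converge. By Theorem 2 and a time shift, $x_t-c_t\to0$. Then $w_t\to0$, and (15) gives $P_t(\zeta_t)\to0$.

Every limit point of consecutive pairs lies on a two-sided run that is a pointwise limit of shifts by multiples of $K$. That run has $x_t=c_t$ and $\xi_t\in M_t$ for all $t\in\mathbb Z$. Its sequence $(d_t)_{t\in\mathbb Z}$ is bounded and satisfies (14), so it vanishes. Hence $\xi_{jK}=(\phi^j(q),0)\in M_0$ for some $q$ and all $j\in\mathbb Z$. Thus $q\in S_\infty$, and the two-sided run passes through $\iota(q)$. This proves part 3.

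**Step 5: effectivity.** For an algebraic tuning, the numbers $c_k,\lambda_k,\Xi_k$ are algebraic. The constants $\delta,w_*,\eta,N,\varepsilon$ can be taken rational and do not depend on the system. Only $s$ does. It must ensure the curvature bounds and the uniform bound $w_*$ on the $x$-derivative of the last term of $f$. Both are decidable by Tarski's theorem, so we can try $s=1,\frac12,\frac14,\dots$ in turn. ∎

A search for cycles is the standard way to refute convergence of a tuning [8, 9]. For an individual objective, such a search is incomplete.

**Corollary 2.** *For every supercritical tuning there is $f\in\mathcal F_{\mu,L}(\mathbb R^5)$ with a non-convergent run and no nonconstant periodic run.*

*Proof.* Let $S$ be the unit circle, and let $\phi$ be a rotation by a small irrational multiple of $\pi$. By Theorem 3, the runs from $\iota(S)$ do not converge. A nonconstant periodic run would meet $\iota(S)$, where $T^K$ is conjugate to $\phi$ and so has no periodic point. ∎

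### 4.3 Undecidability theorems

Three reductions remain. The first slows down a general injective map until it becomes an $\varepsilon$-system.

**Lemma 5.** *Let $D\subset\mathbb R^l$ be compact, and let $h,h_-:\mathbb R^l\to\mathbb R^l$ be $C^2$ maps with $h_-\circ h=\mathrm{id}$ on $D$. For every $\varepsilon>0$ there are an $\varepsilon$-system $(S,\phi)$ on $\mathbb R^{2l+2}$ and an affine injection $\jmath$ with $\jmath(D)\subset S$, such that:*

1. *for $p\in D$, the forward $\phi$-orbit of $\jmath(p)$ stays in $S$ if and only if the forward $h$-orbit of $p$ stays in $D$;*
2. *every forward $\phi$-orbit that stays in $S$ meets $\jmath(D)$.*

*If $h,h_-$ are explicit, $\varepsilon$ is rational and $D$ is a finite union of rational boxes, then the system is explicit and computable.*

*Proof.* Use coordinates $(u,p,p')\in\mathbb C\times\mathbb R^l\times\mathbb R^l$ and put $\jmath(p)=(1,p,0)$. For $i=1,2,3$ let
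$$\chi_i(u)=\chi\big(8|u-e^{\mathrm i\pi(2i-1)/3}|^2\big).$$
These functions have disjoint supports. Going counterclockwise around the unit circle from $1$, one passes through them in order. For a large integer $J$ put $N_i=\sum_{j=0}^{J-1}\chi_i(e^{2\pi\mathrm ij/J})$. Each $N_i$ is at least a constant times $J$.

Let $\phi$ perform the following four updates in order:
$$p'\leftarrow p'+\tfrac{\chi_1(u)}{N_1}\big(h(p)-p\big),\qquad p\leftarrow p+\tfrac{\chi_2(u)}{N_2}\,p',$$
$$p'\leftarrow p'-\tfrac{\chi_3(u)}{N_3}\big(p-h_-(p)\big),\qquad u\leftarrow e^{2\pi\mathrm i/J}u .$$
Each update is inverted by a change of sign. On bounded sets, $\phi^{\pm1}-\mathrm{id}$ is $O(1/J)$ in $C^2$. For $p\in D$, one revolution of $u$ produces
$$(p,0)\mapsto(p,h(p)-p)\mapsto(h(p),h(p)-p)\mapsto(h(p),0).$$
So $\phi^J\circ\jmath=\jmath\circ h$ on $D$.

Let $S=\bigcup_{j=0}^{J-1}\phi^j(\jmath(D))$. On $S$ the coordinate $u$ is a $J$th root of unity, and $S\cap\{u=1\}=\jmath(D)$. This gives both claims. The set $S$ lies in a ball that does not depend on $J$. Rescale that ball to $\mathbb B_1$ and then take $J$ large.

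A box $\prod_i[\alpha_i,\alpha_i']$ is the zero set of the explicit $C^2$ function
$$\sum_i\big(\max(0,\alpha_i-p_i)^3+\max(0,p_i-\alpha_i')^3\big).$$
This includes degenerate boxes, and unions correspond to products. So $\jmath(D)$ is the zero set of an explicit $C^2$ function $\nu_0$, and we can take $\nu=\prod_{j=0}^{J-1}\nu_0\circ\phi^{-j}$. A suitable $J$ is found by Tarski's theorem. ∎

The second reduction is the usual encoding of a tape by two real numbers [14]. A third coordinate stores the state and makes the map injective.

**Lemma 6.** *From a Turing machine one can compute a finite union $D\subset\mathbb R^3$ of rational boxes and explicit $C^2$ maps $h,h_-$ with $h_-\circ h=\mathrm{id}$ on $D$, such that some forward $h$-orbit stays in $D$ if and only if the machine is not mortal. From a finite input one can compute a rational point whose orbit stays in $D$ if and only if the machine does not halt on that input.*

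*Proof.* Let the symbols be $0,\dots,m-1$, with blank $0$, and number the states by integers. Put $\pi_\sigma(x)=(2\sigma+x)/(2m)$ and $I_\sigma=\pi_\sigma([0,1])$. These intervals are disjoint.

Every $x\in[0,1]$ determines an infinite string. If $x\in I_\sigma$, the string is $\sigma$ followed by the string of $\pi_\sigma^{-1}(x)$. If $x$ lies in no $I_\sigma$, the string is blank. A point of $[0,1]^2\times[2j,2j+1]$ thus determines a configuration in state $j$. Its first coordinate gives the tape to the left of the head, and its second gives the tape from the head onwards.

Let $D$ be the union of the boxes $I_\rho\times I_\sigma\times[2j,2j+1]$ for which the machine does not halt in state $j$ on reading $\sigma$. Suppose that it then writes $\sigma'$ and enters state $j'$. On this box, let $h$ send $(p_1,p_2)$ to
$$\big(\pi_{\sigma'}p_1,\ \pi_\sigma^{-1}p_2\big)\qquad\text{or}\qquad\big(\pi_\rho^{-1}p_1,\ \pi_\rho\pi_{\sigma'}\pi_\sigma^{-1}p_2\big)$$
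for a move to the right or to the left, respectively. Let it map the third interval affinely onto a nondegenerate rational subinterval of $[2j',2j'+1]$, using disjoint subintervals for different boxes.

The boxes are pairwise disjoint, and so are their images. Using products of spline cutoffs, we extend $h$ and its inverse to explicit $C^2$ maps $h$ and $h_-$ on $\mathbb R^3$.

On $D$, the map $h$ performs one step of the machine. So an orbit that stays in $D$ yields a configuration that never halts. Conversely, code a string $\sigma_1\sigma_2\dots$ by $\sum_i2\sigma_i(2m)^{-i}$. The map $h$ preserves such codes, so the orbit of a coded configuration leaves $D$ only when the machine halts. Finite inputs have rational codes. ∎

The third reduction removes the need for initial momentum.

**Lemma 7.** *Let $f\in\mathcal F_{\mu',L'}(\mathbb R^d)$ with $\mu<\mu'<L'<L$, and let $\rho>0$. There is $\hat f\in\mathcal F_{\mu,L}(\mathbb R^{2d+1})$ such that:*

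1. *if all runs on $f$ converge, then all runs on $\hat f$ converge;*
2. *every run on $f$ with $|x_0|\le\rho$ and $|x_0-\nabla f(x_0)-x_1|\le\rho$ forms the first $d$ coordinates of a run from rest on $\hat f$, and one of the two runs converges if and only if the other does.*

*For explicit data, $\hat f$ is explicit, and both $\hat f$ and the new starting point are computable.*

*Proof.* Let $p_t(\lambda')$ be the run from rest on $\frac{\lambda'}2u^2$ with $p_0=1$. It is a polynomial of degree $t$ in $\lambda'$, and it tends to $0$ uniformly on $[a,b]$. So only finitely many $\lambda'\in[a,b]$ have $p_t(\lambda')=1$ for some $t\ge1$. Fix any other rational $\lambda'\in[a,b]$, and a rational $\delta'\in(0,\frac14]$ with $|p_t(\lambda')-1|>2\delta'$ for all $t\ge1$.

For $(x,y,u)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ and $R\ge1$ define
$$\Omega(x,y,u)=\langle x,y\rangle\,\chi\Big(\frac{|x|^2+|y|^2}{4\rho^2}\Big)\chi\Big(\frac{u-1}{\delta'}\Big),$$
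$$\hat f(x,y,u)=f(x)+\frac{\lambda'}2\big(|y|^2+u^2\big)+R\,\Omega\Big(\frac xR,\frac yR,\frac uR\Big).$$
The last term has gradient $O(1)$ and Hessian $O(1/R)$, and it vanishes for $u\le R/2$. So $\hat f\in\mathcal F_{\mu,L}$ for large $R$.

By (2), every run satisfies $\limsup|u_t|\le C$, with $C$ independent of $R$. Take $R>2C$. Then the last term is eventually inactive along every run, and $(y_t,u_t)\to0$. This proves part 1.

For part 2, put $v=x_0-\nabla f(x_0)-x_1$ and start from rest at $(x_0,Rv,R)$. At this point the last term contributes $v$ to the $x$-gradient and nothing to the $u$-derivative. So the first step leads to $x_1$. Afterwards $u_t=Rp_t(\lambda')$, and the last term is never active again. ∎

**Theorem 4 (Undecidability).** *Fix a supercritical tuning with algebraic entries.*

1. *From a Turing machine one can compute an explicit $f\in\mathcal F_{\mu,L}(\mathbb R^{35})$, quadratic near its minimizer, with the following property. If the machine is mortal, every run converges. Otherwise some run from rest does not converge. Consequently, it is undecidable whether all runs on a given explicit $f\in\mathcal F_{\mu,L}(\mathbb R^{35})$ converge. The same holds for all runs from rest.*
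2. *There is one explicit $f\in\mathcal F_{\mu,L}(\mathbb R^{35})$ for which it is undecidable whether the run from rest at a given algebraic point converges.*

*Proof.* Take $\varepsilon$ from Theorem 3 for $n=8$. Lemmas 6 and 5 turn the machine into an explicit $\varepsilon$-system on $\mathbb R^8$. Theorem 3 turns this system into a function on $\mathbb R^{17}$. Apply Lemma 7, with $\rho$ large enough for all pairs in $\iota(S)$, to obtain a function on $\mathbb R^{35}$. It is still quadratic near its minimizer.

If the machine is mortal, no forward orbit stays in $S$, so $S_\infty$ is empty. By Theorem 3(3) and Lemma 7(1), every run converges. If the machine is not mortal, some forward orbit stays in $S$. Theorem 3(2) and Lemma 7(2) then give a run from rest that does not converge. Part 1 follows from Theorem 1.

For part 2, apply the construction to a universal machine whose first step is never a halting step. An input determines a rational point $p\in D$, then the pair $\iota(\jmath(p))$, and then an algebraic starting point in $\mathbb R^{35}$. By Theorem 3(2) and Lemma 7(2), the run from rest at that point converges if and only if the machine halts on the input. ∎

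The transients of convergent instances cannot be bounded effectively either.

**Corollary 3.** *Fix a tuning as in Theorem 4. No computable function $t(f,m)$, defined for all explicit $f\in\mathcal F_{\mu,L}(\mathbb R^{35})$ and $m\in\mathbb N$, has the following property: whenever all runs on $f$ converge, every run from rest that starts within distance $m$ of the minimizer is within distance $1/m$ of it at time $t(f,m)$.*

*Proof.* Suppose that such a function exists. Given a machine, take $f$ from Theorem 4. Compute $m$ such that $1/m<\min_k|c_k-c_*|$, and such that all starting points obtained from $\iota(S)$ lie within distance $m$ of the minimizer. The stated bound at time $t(f,m)$ then holds if and only if the machine is mortal. The bound is a first-order sentence over the reals, so it is decidable. This contradicts Theorem 1. ∎

### 4.4 Limitations

The results concern exact arithmetic. The non-convergent runs are fragile by design, since Theorem 2 switches them off with arbitrarily small forces.

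Our objectives have Lipschitz gradients but are not $C^2$, because $f_0'$ has corners. They are built for the reduction, and we make no claim about a particular statistical loss such as logistic regression.

Some tunings are neither subcritical nor supercritical, and our theorems say nothing about them. We have also made no attempt to minimize the dimension.

## 5 Examples

We now evaluate Definition 1 for three families of tunings. Whenever Theorem 4 is applied, the entries of the tuning are understood to be algebraic.

### 5.1 Polyak's tuning

Let $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Polyak's tuning is given by $\beta=\varrho^2$, $\gamma\mu=(1-\varrho)^2$ and $\gamma L=(1+\varrho)^2$. For $K=3$ we have $\tau=(1+\beta)/\beta$, so
$$a=2+2\beta-\beta^{-1},\qquad b=2+2\beta-\beta^2 .$$
It follows that
$$a-\gamma\mu=(1+\varrho)^2-\varrho^{-2},\qquad\gamma L-b=\varrho^4-(1-\varrho)^2 .$$
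Both differences have the sign of $\varrho^2+\varrho-1$, which is the sign of $\kappa-(9+4\sqrt5)$.

For $\kappa<9+4\sqrt5$ the tuning is therefore subcritical, and the method converges on every function, in agreement with [2]. For $\kappa>9+4\sqrt5$ it is supercritical, and convergence is undecidable. This includes the value $\kappa=25$ from [13].

The functions in Theorem 4 are quadratic near the minimizer. So every convergent run has asymptotic rate at most $\varrho$. One therefore cannot distinguish the objectives on which all runs eventually accelerate from those on which some run fails to converge.

### 5.2 Momentum close to one

With $y_\theta=2-2\cos\theta$, formula (4) becomes
$$a=y_\theta-(1-\beta)(1+\tau),\qquad b=\beta y_\theta+(1-\beta)(1+\beta\tau).\tag{16}$$
Fix $0<s_1<s_2$, and let $\gamma\mu=s_1(1-\beta)$ and $\gamma L=s_2(1-\beta)$. As $\beta\to1$, choose $\theta=2\pi/K$ so that $y_\theta/(1-\beta)$ tends to $\bar s=(s_1+s_2)/2$. Then $\tau\to3$, and
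$$\frac{a}{1-\beta}\to\bar s-4,\qquad\frac{b}{1-\beta}\to\bar s+4 .$$
For $\beta$ close to $1$, the tuning is thus subcritical if $s_2-s_1<8$ and supercritical if $s_2-s_1>8$. In this regime, guaranteed convergence gives way to undecidability at
$$\gamma(L-\mu)=(8+o(1))(1-\beta).$$

For the common value $\beta=0.9$, the choice $K=8$ gives $\tau=3.004\ldots$, $a=0.185\ldots$ and $b=0.897\ldots$ So the step size $\gamma=1/L$ is supercritical for every $\kappa\ge6$.

### 5.3 Tunings that accelerate on quadratics

Suppose that, for every $\lambda'\in[\mu,L]$, both roots of $z^2-(1+\beta-\gamma\lambda')z+\beta$ have modulus at most $1-40/\kappa$. We show that the tuning is supercritical.

The assumption implies $\kappa\ge40$ and $\gamma L<4$. Let $z_1,z_2$ be the roots for $\lambda'=\mu$. Then
$$\gamma\mu=|1-z_1||1-z_2|,\qquad1-\beta=1-z_1z_2\le|1-z_1|+|1-z_2| .$$
The larger factor in the product is at least $(1-\beta)/2$, and the smaller is at least $40/\kappa$. Hence $1-\beta\le\gamma L/20<1/5$. By (5) and (16),
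$$a\ge y_\theta-\gamma L/4,\qquad b\le y_\theta+\gamma L/5 .$$

The numbers $y_{2\pi/K}=4\sin^2(\pi/K)$ start at $3$ for $K=3$ and tend to $0$. By concavity of the sine, each is at least $9/16$ of the previous one. The first that is at most $\frac34\gamma L$ is therefore larger than $0.42\,\gamma L$. For this $K$,
$$a>0.17\,\gamma L>\gamma\mu,\qquad b\le0.95\,\gamma L .$$
So the tuning is supercritical, and Theorem 4 applies.

## 6 Conclusion and Outlook

The smooth strongly convex functions on which the heavy-ball method converges admit no effective characterization, even in a fixed dimension and for a fixed condition number. For Polyak's tuning, this happens for every algebraic condition number above the threshold at which convergence first fails. One energy inequality accounts for both sides of the threshold. Below it, the inequality proves convergence. Above it, the inequality isolates a single cycle, which can drive a computation and be switched off by it.

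It remains open whether every tuning in the interior of the non-convergent region has an undecidable convergence problem. We also do not know whether Theorem 4 holds for $C^2$ objectives or for regularized generalized linear models, or whether convergence is decidable in dimension one.
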